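# SHARP LINEAR RATE CONSTANTS FOR SEVERAL ALTERNATING MINIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cheng proved an $o(1/k)$ rate for alternating minimization (AM), its linearized version (PALM) and its half linearized version (HPALM) on two-block convex problems with quadratic growth. Such growth is known to give linear convergence. We find the constant $R$ in the worst-case factor $1-(R+o(1))\nu$ as the growth constant $\nu$ tends to zero. The worst case is taken over all finite dimensions, and the coupling function is convex with block gradient Lipschitz constants $L_1,L_2$ on the whole space. Put $c(\kappa)=(1+\sqrt{\kappa+1}-\sqrt\kappa)^2$. Then $R=1/L_1+1/L_2$ for AM, and $R=2/\gamma$ for HPALM with constant step $1/\gamma<2/L_1$. For PALM with $L_1=L_2=L$ and a common step $1/\gamma<2/L$, we obtain $R=c(2\gamma/(2\gamma-L))/\gamma$. If HPALM takes $m$ inner steps of size $1/L_1$ and $L_2$ is unrestricted, then $R=c(m)/L_1$. Each additional inner step therefore makes this worst case slower, even when only outer iterations are counted.

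**Keywords.** Alternating minimization, quadratic growth, worst-case rate, lower bound.

**AMS subject classifications.** 90C25, 90C30, 90C60.

## 1. Introduction

Consider the convex problem

$$\min_{y\in\mathbb R^{N_1},\,z\in\mathbb R^{N_2}}\Phi(y,z)=f(y)+H(y,z)+g(z),\tag{1.1}$$

in which $H$ is smooth and $f,g$ may be nonsmooth. AM minimizes $\Phi$ over each block in turn. PALM [5] replaces both minimizations by proximal gradient steps. Their $O(1/k)$ rates were established in [3] and [13]. Sun and Cheng [14] proposed HPALM, which linearizes only one block, for problems where minimizing over that block would require an inner loop. They proved an $o(1/k)$ rate for all three schemes when the objective gap is at least $\nu$ times the squared distance to the solution set.

This growth condition is known to yield linear rates [4, 11], and PALM is treated in [17]. For AM, the closest result is due to Both [6, Theorem 5.1]. In the present notation his factor is $(1-\frac{\nu}{4L_1})(1-\frac{\nu}{4L_2})$, and his proof also covers Banach spaces and smoothness on the domain only. Numerical worst-case bounds for the smooth case without growth appear in [10]. These results leave open how far the rates of [14] can be improved, and what is lost when the inner loop is cut to a single step.

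We answer both questions to first order in $\nu$, for constant steps and for $H$ convex and smooth on the whole space. The worst-case factor is $1-(R+o(1))\nu$, with $R$ as follows.

| Scheme | Parameters | $R$ |
|---|---|---|
| AM | any $L_1,L_2$ | $1/L_1+1/L_2$ |
| PALM | $L_1=L_2=L$, both steps $1/\gamma<2/L$ | $c\big(\tfrac{2\gamma}{2\gamma-L}\big)/\gamma$ |
| HPALM | step $1/\gamma<2/L_1$, any $L_2$ | $2/\gamma$ |
| HPALM with $m$ inner steps | step $1/L_1$, $L_2$ unrestricted | $c(m)/L_1$ |

Here

$$c(\kappa)=\big(1+\sqrt{\kappa+1}-\sqrt\kappa\big)^2\tag{1.2}$$

decreases strictly from $c(1)=2$ to the limit $1$. The constant for AM is four times the one given by [6], and it cannot be improved. In the last row, cutting the inner loop short is a gain: one inner step is best, and it is twice as fast as the limit $m\to\infty$. This reversal cannot occur on strongly convex quadratics.

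Our examples are smooth and unconstrained, and their iterates follow a spiral with many frequencies. Their dimension depends on how closely $R$ is to be approached, but not on $\nu$ or on the number of iterations.

Several ingredients come from earlier work. Spiralling gradient curves of convex functions appear in [7]. Rotating orbits are used against the heavy-ball method in [8, 9]. Smooth convex interpolation is taken from [2, 15]. The guarantee for one-step HPALM is the standard gradient argument [11] combined with partial minimization [1]. The new parts are the other three guarantees and the matching examples.

## 2. Assumptions and preliminaries

We write $x=(y,z)$, and $\Phi^*$ and $\chi^*$ denote the optimal value and the solution set. For an iteration $\{x^k\}$ we put $F_k=\Phi(x^k)-\Phi^*$. Norms are Euclidean, and $\|x\|_\Lambda^2=\langle\Lambda x,x\rangle$. When $N_1=N_2$, a $2\times2$ matrix acts blockwise on $(y,z)$.

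### 2.1. Mathematical preliminaries.

**Lemma 2.1** (See [12, Theorem 2.1.5]). *If $J:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, then for all $u,u'$,*

$$\frac1{2L}\|\nabla J(u)-\nabla J(u')\|^2\le J(u)-J(u')-\langle\nabla J(u'),u-u'\rangle\le\frac L2\|u-u'\|^2.$$

**Lemma 2.2** (See [2, Theorem 2.4]). *Let $\Lambda$ be symmetric positive definite. Suppose that a possibly infinite family of triples $(x_i,G_i,V_i)$ satisfies*

$$V_i\ge V_j+\langle G_j,x_i-x_j\rangle+\tfrac12\|G_i-G_j\|_{\Lambda^{-1}}^2\quad\text{for all }i,j.\tag{2.1}$$

*Let $H$ be the largest convex function below all the paraboloids $V_i+\langle G_i,x-x_i\rangle+\frac12\|x-x_i\|_\Lambda^2$. Then $H$ is continuously differentiable, $\frac12\|\cdot\|_\Lambda^2-H$ is convex, $H(x_i)=V_i$, and $\nabla H(x_i)=G_i$.*

This is the cited theorem for the inner product $\langle\Lambda\cdot,\cdot\rangle$. Note that (2.1) forces triples with the same base point to coincide.

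**Definition 2.1.** *For a skew-symmetric matrix $\Omega$, put $A=I+\Omega$ and $S_t=e^{-tA}$. For vectors $w,p$, define*

$$V(w,p)=\tfrac12\langle p,Aw\rangle,\qquad B_{w,p}(t)=(e^{-2t}-1)V(w,p)-\langle p,S_tw-w\rangle.$$

*The pair $(w,p)$ is admissible if $B_{w,p}(t)\ge b(1-e^{-t})^2$ for some $b>0$ and all $t\in\mathbb R$.*

The matrix $e^tS_t$ is orthogonal. Admissibility is a strict form of the convexity inequality for a function with value $e^{-2t}V(w,p)$ and gradient $S_tp$ at the point $S_tw$. The next lemma is proved in the appendix.

**Lemma 2.3.** *Let $\kappa\ge1$ and $c'>c(\kappa)$. In some finite dimension $N$ there are a skew-symmetric $\Omega$ and an admissible pair $(w,p)$ such that, with $v=Aw$,*

$$\|w\|=1,\qquad\langle p,v\rangle>4/c'.\tag{2.2}$$

*Moreover $p=v$ if $\kappa=1$, while for $\kappa>1$,*

$$(\kappa-1)\langle v-p,p\rangle>\|v-p\|^2.\tag{2.3}$$

### 2.2. Assumptions and conditions.

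**A.1:** $f$ and $g$ are closed, proper and convex. The function $H$ is convex and continuously differentiable on $\mathbb R^{N_1+N_2}$.

**A.2:** $\Phi(x^0)$ is finite, and $\mathcal L_\Phi(x^0)=\{x:\Phi(x)\le\Phi(x^0)\}$ is compact.

**A.3:** $\nabla_yH(\cdot,z)$ is $L_1$-Lipschitz on $\mathbb R^{N_1}$ for every $z$.

**A.4:** $\nabla_zH(y,\cdot)$ is $L_2$-Lipschitz on $\mathbb R^{N_2}$ for every $y$.

The growth condition, called the $\mathcal L_\Phi(x^0)$-SD condition in [14], is

$$\Phi(x)-\Phi^*\ge\nu\operatorname{dist}^2(x,\chi^*)\qquad(x\in\mathcal L_\Phi(x^0)).\tag{2.4}$$

In [14], the conditions on $H$ are imposed only on $\operatorname{dom}f\times\operatorname{dom}g$. Our guarantees use the whole-space form above. Our examples satisfy both forms.

**Definition 2.2.** *Fix a scheme, its parameters, and $L_1,L_2>0$. Let $\rho(\nu)$ be the supremum of $\limsup_kF_k^{1/k}$ over all finite dimensions and all runs on problems satisfying A.1–A.4 and (2.4). The rate constant of the scheme is*

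$$R=\lim_{\nu\downarrow0}\frac{1-\rho(\nu)}\nu,$$

*provided the limit exists.*

### 2.3. Schemes.

Let $\operatorname{Prox}_J=(I+\partial J)^{-1}$. The exact block updates are

$$y^{k+1}\in\arg\min_y\Phi(y,z^k),\tag{2.5a}$$
$$z^{k+1}\in\arg\min_z\Phi(y^{k+1},z).\tag{2.5b}$$

For constants $\gamma>L_1/2$ and $\lambda>L_2/2$, the linearized updates are

$$y^{k+1}=\operatorname{Prox}_{f/\gamma}\big(y^k-\nabla_yH(y^k,z^k)/\gamma\big),\tag{2.6a}$$
$$z^{k+1}=\operatorname{Prox}_{g/\lambda}\big(z^k-\nabla_zH(y^{k+1},z^k)/\lambda\big).\tag{2.6b}$$

AM is (2.5) and PALM is (2.6). HPALM-I uses (2.6a) and (2.5b), and HPALM-II uses (2.5a) and (2.6b). One iteration of HPALM($m$) applies the update (2.6a) $m$ times with $z^k$ fixed, and then applies (2.5b).

None of these updates increases $\Phi$, so (2.4) holds at all intermediate points. Dividing $\Phi,\gamma,\lambda,L_1,L_2,\nu$ by the same number leaves the iterates unchanged. We use this to take $\gamma=1$ in the proofs.

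If $z'$ minimizes $\Phi(y',\cdot)$, then $-\nabla_zH(y',z')\in\partial g(z')$. Convexity then gives

$$H(y,z)+g(z)\ge H(y',z')+g(z')+\langle\nabla_yH(y',z'),y-y'\rangle\quad\text{for all }y,z.\tag{2.7}$$

For $z=z'$, this inequality holds whether or not $z'$ is a minimizer.

## 3. Main results

**Theorem 3.1.** *The rate constant exists and has the following value.*

1. *For AM, $R=1/L_1+1/L_2$.*
2. *For PALM with $L_1=L_2=L$ and $\gamma=\lambda>L/2$, $R=c\big(\frac{2\gamma}{2\gamma-L}\big)/\gamma$.*
3. *For HPALM-I with $\gamma>L_1/2$, $R=2/\gamma$. For HPALM-II with $\lambda>L_2/2$, $R=2/\lambda$.*
4. *For HPALM($m$) with $\gamma=L_1$, when the supremum defining $\rho$ also runs over all finite $L_2$, $R=c(m)/L_1$.*

*In each case, let $R'>R$. There is a dimension $N$, and in case 4 a value of $L_2$, with the following property. For every sufficiently small $\nu$, the class contains a problem with $N_1=N_2=N$, $f=g=0$, $H$ strongly convex and (2.4) valid everywhere, on which*

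$$F_k=e^{-R'\nu k}F_0>0\qquad\text{for all }k\ge0.\tag{3.1}$$

We call such problems *$R'$-examples*. Their modulus of strong convexity is tiny. It serves to make all block minimizers unique, so that (3.1) does not depend on how ties are broken.

The proof uses two general results. The first gives a rate for sequences whose steps $d_k$ are controlled by approximate subgradients $G_k$.

**Theorem 3.2.** *Let $\kappa>1$ and $M>0$. Let $J$ be closed, proper and convex, with minimum value $0$ attained on a set $\chi$. Suppose that the finite values $F_k=J(x^k)$ are nonincreasing and that $F_k\ge\nu\operatorname{dist}^2(x^k,\chi)$. Put $d_k=x^k-x^{k+1}$ and $\delta_k=F_k-F_{k+2}$. Assume that vectors $G_k,a_k$ and numbers $E_k\ge0$ satisfy, for $k\ge1$,*

$$\|G_k\|^2+\|d_k\|^2+\|a_k\|^2+\|a_{k+1}\|^2+E_k\le M\delta_k,\tag{3.2}$$

$$J(x)\ge F_k+\langle G_k+a_{k+1}-a_k,x-x^k\rangle-M\delta_k\quad\text{for all }x,\tag{3.3}$$

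$$F_k+E_k-F_{k+1}-E_{k+1}\ge\|G_k\|^2+\frac{\|d_k-G_k\|^2}{\kappa-1}.\tag{3.4}$$

*Then $\limsup_kF_k^{1/k}\le1-c(\kappa)\nu+C\nu^{5/4}$ for $0<\nu\le\nu_0$, where $C$ and $\nu_0>0$ depend only on $\kappa$ and $M$.*

*Proof.* Throughout, $\nu\le1$, and $C$ denotes constants depending only on $\kappa$ and $M$. Put $s=\sqrt\kappa$, $\theta=\sqrt{c(\kappa)}$ and $\sigma=(\theta+s-1)/2$. By (1.2), $\theta^2+2(s-1)\theta=2s$, and hence

$$s\theta-\tfrac12(s-1)\theta^2=\sigma\theta^2.\tag{3.5}$$

We compare $J$ with its Moreau envelope of parameter $\eta=\nu^{-1/2}$. Let

$$\hat x^k=\operatorname{Prox}_{\eta J}(x^k),\qquad u_k=(x^k-\hat x^k)/\eta,\qquad\hat F_k=J(\hat x^k)+\tfrac\eta2\|u_k\|^2.$$

The envelope is convex, vanishes on $\chi$, and has a $\sqrt\nu$-Lipschitz gradient. Its value and gradient at $x^k$ are $\hat F_k$ and $u_k$. Also put $\hat G_k=G_k+a_{k+1}-a_k$ and $b_k=x^k-\operatorname{Proj}_\chi(x^k)$.

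Since $u_k\in\partial J(\hat x^k)$, condition (3.3) at $\hat x^k$ gives

$$\eta\|u_k\|^2\le F_k-J(\hat x^k)\le\eta\langle\hat G_k,u_k\rangle+M\delta_k.$$

Together with (3.2), this yields

$$\langle\hat G_k-u_k,u_k\rangle\ge-M\sqrt\nu\,\delta_k,\qquad\|u_k\|^2\le C\delta_k,\qquad F_k-C\eta\delta_k\le\hat F_k\le F_k.\tag{3.6}$$

Convexity of the envelope, condition (3.3) at $\operatorname{Proj}_\chi(x^k)$, and $\|b_{k+1}\|\le\|b_k-d_k\|$ give

$$\begin{gathered}\langle u_k,d_k\rangle\ge\hat F_k-\hat F_{k+1},\qquad\langle u_k,b_k\rangle\ge\hat F_k,\qquad\langle\hat G_k,b_k\rangle\ge F_k-M\delta_k,\\2\langle d_k,b_k\rangle\le\|b_k\|^2-\|b_{k+1}\|^2+\|d_k\|^2.\end{gathered}\tag{3.7}$$

Let $Q_k$ be the right side of (3.4), and let $n_k=d_k-G_k-(s-1)u_k$. Expanding the squares shows that

$$\frac{s+1}2Q_k=\langle u_k,d_k\rangle+s\langle G_k-u_k,u_k\rangle+\frac{\|n_k\|^2}{2(s-1)}+\frac{s+1}2\|G_k-u_k\|^2.$$

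By Young's inequality and $\nu\|b_k\|^2\le F_k$, the third term is at least $-\theta\nu\langle n_k,b_k\rangle-\frac{s-1}2\theta^2\nu F_k$. Dropping the last term and putting $\ell_k=su_k+\theta\nu b_k$, we obtain

$$\begin{aligned}\frac{s+1}2Q_k\ge{}&\langle u_k,d_k\rangle-\theta\nu\langle d_k,b_k\rangle+s\langle\hat G_k-u_k,u_k\rangle+\theta\nu\langle\hat G_k,b_k\rangle\\&+(s-1)\theta\nu\langle u_k,b_k\rangle-\tfrac{s-1}2\theta^2\nu F_k+\langle a_k-a_{k+1},\ell_k\rangle.\end{aligned}\tag{3.8}$$

The map $I-\operatorname{Proj}_\chi$ is nonexpansive, so $\|\ell_{k+1}-\ell_k\|\le C\sqrt\nu\|d_k\|$. The last term of (3.8) is therefore at least $\langle a_k,\ell_k\rangle-\langle a_{k+1},\ell_{k+1}\rangle-C\sqrt\nu\,\delta_k$. Define

$$U_k=\frac{s+1}2(F_k+E_k)-\hat F_k+\frac{\theta\nu}2\|b_k\|^2-\langle a_k,\ell_k\rangle.$$

Inserting (3.4)–(3.7) into (3.8) gives

$$U_k-U_{k+1}\ge\sigma\theta^2\nu F_k-C\sqrt\nu\,\delta_k.\tag{3.9}$$

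Since $|\langle a_k,\ell_k\rangle|\le C\delta_k+C\nu F_k$ and $s>1$, for small $\nu$ we have

$$-C\delta_k\le U_k\le(\sigma+C\nu)F_k+C\eta\delta_k.$$

Now sum (3.9) from $k$ to infinity, using $\sum_{j\ge k}\delta_j\le2F_k$. The result is

$$\beta\sum_{j\ge k}F_j\le F_k+K\delta_k,\qquad\beta=\frac{\theta^2\nu}{1+C\sqrt\nu},\quad K=\lceil C\eta\rceil.$$

Thus $W_k=\sum_{j\ge k}F_j+K(F_k+F_{k+1})$ is finite and nonincreasing. By the monotonicity of $F_k$,

$$W_k-W_{k+1}=F_k+K\delta_k\ge\beta\sum_{j\ge k}F_j\ge\beta W_{k+2K}.$$

Adding $n=\lceil\nu^{-3/4}\rceil$ consecutive inequalities gives $W_k\ge(1+n\beta)W_{k+n+2K}$. As $F_k\le W_k$,

$$\limsup_kF_k^{1/k}\le(1+n\beta)^{-1/(n+2K)}=1-\theta^2\nu+O(\nu^{5/4}).\qquad\square$$

The second result turns finitely many inequalities into an infinite orbit of a convex function. In it, $A$ and $S_t$ act on both blocks of $\mathbb R^N\times\mathbb R^N$.

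**Theorem 3.3.** *Fix a skew-symmetric $\Omega$, a symmetric positive definite $2\times2$ matrix $\Lambda$, a point $\bar x\ne0$, and numbers $\bar V,b,\beta>0$. For small $\varepsilon>0$ and $i$ in a fixed finite set, let*

$$x_i=\bar x+O(\varepsilon),\qquad G_i=\varepsilon\Gamma_i+O(\varepsilon^2),\qquad V_i=V(x_i,G_i).$$

*Here the $\Gamma_i$ may depend on $\varepsilon$ but are bounded, $V(\bar x,\Gamma_i)=\bar V$, and $B_{\bar x,\Gamma_i}(t)\ge b(1-e^{-t})^2$ for all $t$. Assume that*

$$V_i-V_j-\langle G_j,x_i-x_j\rangle-\tfrac12\|G_i-G_j\|_{\Lambda^{-1}}^2\ge\beta\varepsilon^2\qquad(i\ne j).\tag{3.10}$$

*Let $R'>2\|\bar x\|^2/\bar V$. For all small $\nu$, with $\varepsilon=R'\nu/2$, there is a continuously differentiable, strongly convex $H$ satisfying A.3 and A.4 with $L_1=\Lambda_{11}$ and $L_2=\Lambda_{22}$, such that $H(0)=0$, $H\ge\nu\|\cdot\|^2$, and*

$$H(S_tx_i)=e^{-2t}V_i,\qquad\nabla H(S_tx_i)=S_tG_i\qquad(t\in\mathbb R).\tag{3.11}$$

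*Proof.* Put $\tilde G_i=G_i-\varepsilon^3x_i$, $\tilde\Lambda=\Lambda-\varepsilon^3I$, and $\tilde V_i=V(x_i,\tilde G_i)=V_i-\frac{\varepsilon^3}2\|x_i\|^2$. We verify (2.1), with the matrix $\tilde\Lambda$, for the triples $(S_tx_i,S_t\tilde G_i,e^{-2t}\tilde V_i)$. The orthogonal matrix $e^tS_t$ commutes with $\tilde\Lambda$, so it suffices to show that

$$D_{ij}(t)=e^{-2t}\tilde V_i-\tilde V_j-\langle\tilde G_j,S_tx_i-x_j\rangle-\tfrac12\|S_t\tilde G_i-\tilde G_j\|^2_{\tilde\Lambda^{-1}}$$

is nonnegative for all $t$.

Write $D_{ij}=\varepsilon B_{\bar x,\Gamma_j}+\varepsilon^2\mathcal E_{ij}$. The remainder $\mathcal E_{ij}$ is a sum of a fixed number of terms $a$, $ae^{-2t}$ and $\langle u,S_tu'\rangle$, with $a,u,u'$ bounded uniformly in $\varepsilon$. Its first two derivatives are therefore uniformly bounded on $[-1,1]$. With $\tau=|1-e^{-t}|$, we also have $|\mathcal E_{ij}(t)|\le C\tau^2$ for $|t|\ge1$.

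If $i=j$, both $D_{ii}$ and $B_{\bar x,\Gamma_i}$ have value and derivative zero at $t=0$, by the definition of $V$. Hence $|\mathcal E_{ii}(t)|\le C\tau^2$ for all $t$, and $D_{ii}\ge(\varepsilon b-C\varepsilon^2)\tau^2$. If $i\ne j$, then (3.10) gives $\mathcal E_{ij}(0)\ge\beta/2$ for small $\varepsilon$, so

$$D_{ij}(t)\ge\varepsilon b\tau^2+\varepsilon^2\big(\beta/2-C\tau-C\tau^2\big).$$

For small $\varepsilon$, both lower bounds are nonnegative for every $\tau\ge0$.

Let $\tilde H$ be given by Lemma 2.2, and put $H=\tilde H+\frac{\varepsilon^3}2\|\cdot\|^2$. This function is strongly convex and satisfies (3.11). Convexity of $H$ and of $\frac12\|\cdot\|_\Lambda^2-H$ gives A.3 and A.4. Letting $t\to\infty$ in (3.11) gives $H(0)=0$.

It remains to check the growth. Let $\Pi_i$ be the paraboloid based at $x_i$. For small $\varepsilon$ and every $u$,

$$\Pi_i(x_i+u)-\nu\|x_i+u\|^2\ge\varepsilon\Big(\bar V-\frac{2\|\bar x\|^2}{R'}\Big)-C\varepsilon^2-C\varepsilon\|u\|+\frac{\|u\|^2}C\ge0.$$

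The paraboloid based at $S_tx_i$ is $e^{-2t}\Pi_i(S_{-t}\,\cdot)$, so it also lies above the convex function $\nu\|\cdot\|^2$. By the maximality of $\tilde H$, we get $H\ge\tilde H\ge\nu\|\cdot\|^2$. $\square$

**Remark 3.1.** If $\bar x=(w,w)$ and $\Gamma=(p_1,p_2)$, then $(\bar x,\Gamma)$ has the same $V$ and $B$ as $(w,p_1+p_2)$. Also, let $D$ be a positive diagonal $2\times2$ matrix. The hypotheses up to (3.10), and the value $\bar V$, are unchanged when points are multiplied by $D^{-1}$, gradients are multiplied by $D$, and $\Lambda$ is replaced by $D\Lambda D$.

To prove Theorem 3.1, we take two steps for each scheme:

1. Show that $\rho(\nu)\le1-R\nu+o(\nu)$.
2. Construct $R'$-examples for every $R'>R$, so that $\rho(\nu)\ge e^{-R'\nu}$ for small $\nu$.

In every example the iterates will be $x^k=S_{k\varepsilon}x_0$, and (3.1) then follows from (3.11). For a pair from Lemma 2.3, we write

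$$v_\varepsilon=(w-S_\varepsilon w)/\varepsilon=v+O(\varepsilon).$$

### 3.1. AM scheme.

Here $R=1/L_1+1/L_2$.

**Lemma 3.1.** *Under A.1–A.4 and (2.4), AM satisfies*

$$F_{k+1}\le\frac{4F_k}{\big(1+\sqrt{1+2R\nu}\big)^2}\qquad(k\ge1).$$

*Proof.* Write $(y,z)=x^k$, $(\bar y,\bar z)=\operatorname{Proj}_{\chi^*}(x^k)$, $y^+=y^{k+1}$, $F=F_k$ and $F_+=\Phi(y^+,z)-\Phi^*$. We may assume $F_+>0$.

Since $z$ minimizes $\Phi(y,\cdot)$, (2.7) gives $\langle\nabla_yH(y,z),\bar y-y\rangle+f(\bar y)-f(y)\le-F$. Comparing $y^+$ with $y+t(\bar y-y)$, we find

$$F_+\le(1-t)F+\tfrac12t^2L_1\|y-\bar y\|^2\qquad(0\le t\le1).$$

The case $t=1$ shows that $t=F_+/(L_1\|y-\bar y\|^2)$ is allowed. With this choice and $F\ge F_+$,

$$F_+^2/L_1\le2\|y-\bar y\|^2(F-F_+).\tag{3.12}$$

Next put $q=\nabla_zH(y^+,z)-\nabla_zH(y,z)$. Exchanging the blocks in (2.7) gives, for all $u,\zeta$,

$$H(u,\zeta)+f(u)\ge H(y^+,z)+f(y^+)+\langle\nabla_zH(y^+,z),\zeta-z\rangle.$$

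Taking $(u,\zeta)=(\bar y,\bar z)$ and using $-\nabla_zH(y,z)\in\partial g(z)$, we get $F_+\le\|q\|\,\|z-\bar z\|$. Taking $(u,\zeta)=(y,z+q/L_2)$ and using Lemma 2.1, we get $F-F_+\ge\|q\|^2/(2L_2)$. Hence

$$F_+^2/L_2\le2\|z-\bar z\|^2(F-F_+).\tag{3.13}$$

By (2.4), the sum of (3.12) and (3.13) gives $R\nu F_+^2\le2F(F-F_+)$. Thus $F/F_+\ge(1+\sqrt{1+2R\nu})/2$. The same argument applies to the second half of the iteration. $\square$

**Lemma 3.2.** *AM has $R'$-examples for every $R'>R$.*

*Proof.* Put $c'=R'/R>1$ and choose $\kappa>1$ with $c(\kappa)<c'$. Take $(w,p)$ from Lemma 2.3. By (2.3), $\langle p,v\rangle>\|p\|^2$. For $0<\vartheta<1$, set

$$\bar x=(w,w),\quad x_0=(w,S_{\varepsilon/2}w),\quad x_1=(S_{\varepsilon/2}w,w),\quad\Lambda_\vartheta=\begin{pmatrix}1&-\vartheta\\-\vartheta&1\end{pmatrix}.\tag{3.14}$$

Take $G_0=(\varepsilon p,0)$, $G_1=(0,\varepsilon p)$ and $\Lambda=\Lambda_\vartheta$. Then $\bar V=\langle p,v\rangle/2$ and $V_0=V_1$. In either order of the indices, the left side of (3.10) equals

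$$\varepsilon^2\Big(\frac{\langle p,v\rangle}2-\frac{\|p\|^2}{1+\vartheta}\Big)+O(\varepsilon^3).$$

So (3.10) holds for a fixed $\vartheta$ close to $1$.

Rescale by $D=\operatorname{diag}(\sqrt{L_1},\sqrt{L_2})$ as in Remark 3.1. The diagonal of $\Lambda$ becomes $(L_1,L_2)$, and $2\|\bar x\|^2/\bar V$ becomes $4R/\langle p,v\rangle<R'$. Let $H$ be given by Theorem 3.3.

The sequence $x^k=S_{k\varepsilon}x_0$ satisfies

$$(y^{k+1},z^k)=S_{(k+1/2)\varepsilon}x_1.\tag{3.15}$$

By (3.11), $\nabla_yH(y^{k+1},z^k)=0$ and $\nabla_zH(x^{k+1})=0$. Hence it is the AM sequence. $\square$

### 3.2. PALM scheme.

We normalize to $\gamma=\lambda=1$ and $L_1=L_2=L<2$. Put $\kappa=2/(2-L)$, so that $1/(\kappa-1)=2/L-1$.

**Lemma 3.3.** *Under A.1–A.4 and (2.4), PALM satisfies the hypotheses of Theorem 3.2 with $J=\Phi-\Phi^*$ and a constant $M$ depending only on $L$.*

*Proof.* Write $d_k=(d_k^y,d_k^z)$, and define $q_k=(q_k^y,q_k^z)$ by

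$$q_k^y=\nabla_yH(x^k)-\nabla_yH(y^{k+1},z^k),\qquad q_k^z=\nabla_zH(y^{k+1},z^k)-\nabla_zH(x^{k+1}).$$

We take $G_k=d_k-q_k/2$, $a_k=(d_k^y/2,0)$ and $E_k=0$. The optimality conditions for (2.6) are

$$d_k^y-\nabla_yH(x^k)\in\partial f(y^{k+1}),\qquad d_k^z-\nabla_zH(y^{k+1},z^k)\in\partial g(z^{k+1}).\tag{3.16}$$

By the first of these and the lower bound in Lemma 2.1, the $y$-update decreases $\Phi$ by at least $\langle d_k^y-q_k^y,d_k^y\rangle+\|q_k^y\|^2/(2L)$. The $z$-update is similar. Therefore

$$F_k-F_{k+1}\ge\|d_k\|^2-\langle q_k,d_k\rangle+\frac{\|q_k\|^2}{2L}=\|G_k\|^2+\frac{\|d_k-G_k\|^2}{\kappa-1}.$$

This is (3.4). Applied at $k$ and $k+1$, it shows that $G_k,d_k,q_k,d_{k+1}$ are all $O(\sqrt{\delta_k})$, which gives (3.2).

For (3.3), add the tangent inequality for $H$ at $(y^{k+1},z^k)$ to the two subgradient inequalities from (3.16). With the upper bound in Lemma 2.1, this gives

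$$\Phi(x)\ge\Phi(x^{k+1})+\big\langle(d_k^y-q_k^y,\;d_k^z),\,x-x^{k+1}\big\rangle-\tfrac L2\|d_k^z\|^2.$$

Half an iteration later, with $x'=(y^{k+2},z^{k+1})$, the same argument gives

$$\Phi(x)\ge\Phi(x')+\big\langle(d_{k+1}^y,\;d_k^z-q_k^z),\,x-x'\big\rangle-\tfrac L2\|d_{k+1}^y\|^2.$$

Both $\Phi(x^{k+1})$ and $\Phi(x')$ are at least $\Phi(x^k)-\delta_k$. Both slopes, and the distances from $x^{k+1}$ and $x'$ to $x^k$, are $O(\sqrt{\delta_k})$. The mean of the slopes is $G_k+a_{k+1}-a_k$. Averaging the two inequalities proves (3.3). $\square$

**Lemma 3.4.** *PALM has $R'$-examples for every $R'>c(\kappa)$.*

*Proof.* Apply Lemma 2.3 with $c'=R'$. Use the points (3.14), with $\Lambda=L\Lambda_\vartheta$ and

$$G_0=\varepsilon(v_\varepsilon,\,2p-v_\varepsilon),\qquad G_1=\varepsilon(2p-v_\varepsilon,\,v_\varepsilon).$$

By Remark 3.1, the vectors $\Gamma_i=G_i/\varepsilon$ meet the requirements of Theorem 3.3 with $\bar V=\langle p,v\rangle$. In particular $2\|\bar x\|^2/\bar V=4/\langle p,v\rangle<R'$. Again $V_0=V_1$, and the left side of (3.10) equals

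$$\varepsilon^2\Big(\langle v-p,v\rangle-\frac{4\|v-p\|^2}{L(1+\vartheta)}\Big)+O(\varepsilon^3).$$

Inequality (2.3) says that $\langle v-p,v\rangle>\frac2L\|v-p\|^2$. So Theorem 3.3 applies for a fixed $\vartheta$ close to $1$.

For $x^k=S_{k\varepsilon}x_0$, equations (3.11) and (3.15) give

$$\nabla_yH(x^k)=\varepsilon S_{k\varepsilon}v_\varepsilon=y^k-y^{k+1},\qquad\nabla_zH(y^{k+1},z^k)=\varepsilon S_{(k+1/2)\varepsilon}v_\varepsilon=z^k-z^{k+1}.$$

These are the PALM equations. $\square$

### 3.3. HPALM scheme.

We normalize to $\gamma=1$. Let $y^+=y-q$ be the result of one update (2.6a) from $(y,z)$. Then $q-\nabla_yH(y,z)\in\partial f(y^+)$. If $z$ minimizes $\Phi(y,\cdot)$, this inclusion, (2.7) and Lemma 2.1 give

$$\Phi(u,\zeta)\ge\Phi(y^+,z)+\langle q,u-y^+\rangle-\tfrac{L_1}2\|q\|^2\quad\text{for all }u,\zeta.\tag{3.17}$$

Let $Y^*$ be the set of $y$-components of points of $\chi^*$.

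#### 3.3.1. HPALM-I and HPALM-II.

**Lemma 3.5.** *Assume A.1–A.4, (2.4) and $L_1<2$. With $K=2/(2-L_1)$, HPALM-I satisfies*

$$\limsup_kF_k^{1/k}\le\Big(1+\frac{2\nu}{1+K\nu}\Big)^{-1}.$$

*Proof.* Let $k\ge1$, $q=y^k-y^{k+1}$ and $r_k=\operatorname{dist}(y^k,Y^*)$. Taking $(u,\zeta)=x^k$ in (3.17) gives $\|q\|^2\le K(F_k-F_{k+1})$. Taking a solution $(u,\zeta)$ with $\|y^k-u\|=r_k$ gives

$$2F_{k+1}\le r_k^2-r_{k+1}^2+(L_1-1)\|q\|^2.$$

So $U_k=r_k^2+KF_k$ satisfies $U_k-U_{k+1}\ge2F_{k+1}$. By (2.4), $U_{k+1}\le(1/\nu+K)F_{k+1}$, and the claim follows. $\square$

**Lemma 3.6.** *HPALM-I has $R'$-examples for every $R'>2$.*

*Proof.* Apply Lemma 2.3 with $\kappa=1$ and $c'=R'$. In Theorem 3.3 use a single index, with

$$\bar x=x_0=(w,0),\quad G_0=(\varepsilon v_\varepsilon,0),\quad\Gamma_0=(v,0),\quad\Lambda=\operatorname{diag}(L_1,L_2).$$

Condition (3.10) is empty, and $2\|\bar x\|^2/\bar V=4/\|v\|^2<R'$. Along $x^k=S_{k\varepsilon}x_0$ we have $\nabla H(x^k)=(y^k-y^{k+1},0)$. Hence this is the HPALM-I sequence. $\square$

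The points $(y^{k+1},z^k)$ of HPALM-II form an HPALM-I sequence with the blocks exchanged, and their objective values interlace those of the $x^k$. Lemma 3.5 therefore carries over. So does Lemma 3.6, by exchanging the blocks in the example.

#### 3.3.2. HPALM with several inner steps.

The case $m=1$ has just been treated, and its guarantee does not involve $L_2$. Let $m\ge2$ and $\gamma=L_1=1$.

**Lemma 3.7.** *Under A.1–A.4 and (2.4), the sequence $\{y^k\}_{k\ge1}$ of HPALM($m$) satisfies the hypotheses of Theorem 3.2 with $J(y)=\min_z\Phi(y,z)-\Phi^*$, $\kappa=m$, and a constant $M$ depending only on $m$.*

*Proof.* By A.1 and A.2, all level sets of $\Phi$ are compact. So $J$ is closed, proper and convex, with solution set $Y^*$. For $k\ge1$ we have $J(y^k)=F_k\ge\nu\operatorname{dist}^2(y^k,Y^*)$.

We first adapt the refined descent inequality for proximal gradient steps (compare [16]). Let $y^+=y-q$ be one update from $(y,z)$. Let $z'$ be either $z$ or a minimizer of $\Phi(y^+,\cdot)$, and let $y^+-q^+$ be the update from $(y^+,z')$. We claim that

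$$\Phi(y,z)-\Phi(y^+,z')\ge\tfrac12\|q\|^2+\tfrac12\|q^+\|^2.\tag{3.18}$$

Put $\xi=q-\nabla_yH(y,z)\in\partial f(y^+)$ and $s=\xi+\nabla_yH(y^+,z')$. Bound $H(y^++s,z)+g(z)$ from above by Lemma 2.1 and from below by (2.7). This gives

$$H(y,z)+g(z)+\langle q-\xi,s-q\rangle+\tfrac12\|s-q\|^2\ge H(y^+,z')+g(z')+\langle s-\xi,s\rangle.$$

Adding $f(y)\ge f(y^+)+\langle\xi,q\rangle$ shows that the left side of (3.18) is at least $\frac12\|q\|^2+\frac12\|s\|^2$. Monotonicity of $\partial f$ between $y^+$ and $y^+-q^+$ gives $\langle s-q^+,q^+\rangle\ge0$. So $\|s\|\ge\|q^+\|$, which proves (3.18).

Let $-q_0,\dots,-q_{m-1}$ be the inner displacements of iteration $k$, so that $d_k=\sum_iq_i$. Take $G_k=q_0$, $E_k=\frac12\|G_k\|^2$ and $a_k=0$. Sum (3.18) over the inner steps, using $z'=z^{k+1}$ in the last one. By the Cauchy–Schwarz inequality,

$$F_k-F_{k+1}\ge E_k+\sum_{i=1}^{m-1}\|q_i\|^2+E_{k+1}\ge E_k+\frac{\|d_k-G_k\|^2}{m-1}+E_{k+1}.$$

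This gives (3.2) and (3.4). Finally, (3.17) for the first inner step yields $J(u)\ge F_{k+1}+\langle G_k,u-y^k\rangle$, which implies (3.3). $\square$

**Lemma 3.8.** *For every $R'>c(m)$ and all sufficiently large $L_2$, HPALM($m$) has $R'$-examples.*

*Proof.* Apply Lemma 2.3 with $\kappa=m$ and $c'=R'$. Inequality (2.3) is equivalent to

$$\big\|v-\tfrac{m+1}2p\big\|<\tfrac{m-1}2\|p\|.$$

For small $\varepsilon$ we can therefore write $v_\varepsilon=(\frac{m+1}2I+aQ)p$. Here $Q$ is a reflection or the identity, and $a\ge0$ stays below a fixed number smaller than $\frac{m-1}2$. The polynomial $1+t+\dots+t^{m-1}$ maps $(0,1)$ increasingly onto $(1,m)$. Hence there is a symmetric matrix $T$, with spectrum in a fixed compact subinterval of $(0,1)$, such that

$$v_\varepsilon=(I+T+\dots+T^{m-1})p.$$

Put $y_0=w$ and $y_{i+1}=y_i-\varepsilon T^ip$, so that $y_m=S_\varepsilon w$. The quadratic

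$$\psi(y)=\varepsilon\langle p,y-w\rangle+\tfrac12\langle(I-T)(y-w),y-w\rangle$$

satisfies $\nabla\psi(y_i)=\varepsilon T^ip$. For $0\le i<m$, set

$$\bar x=(w,w),\quad x_i=(y_i,w),\quad\Gamma_i=(T^ip,\;p-T^ip),\quad G_i=\varepsilon\Gamma_i+\varepsilon^2(0,r_iw),$$

with scalars $r_i$ and $r_0=0$. By Remark 3.1, the $\Gamma_i$ meet the requirements of Theorem 3.3 with $\bar V=\langle p,v\rangle/2$. Since

$$V_i=V_0+\tfrac\varepsilon2\langle T^ip,A(y_i-w)\rangle+\tfrac{\varepsilon^2}2r_i,$$

we can choose $r_i=O(1)$ so that $V_i=V_0+\psi(y_i)$.

Take $\Lambda=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$, for which $\|(u,-u)\|_{\Lambda^{-1}}=\|u\|$. The left side of (3.10) then equals

$$\tfrac12\langle T(I-T)(y_i-y_j),\,y_i-y_j\rangle+O(\varepsilon^3).$$

For $i<j$ we have $y_i-y_j=\varepsilon(T^i+\dots+T^{j-1})p$. The spectral bounds on $T$ now give (3.10).

Rescale by $D=\operatorname{diag}(1,\sqrt{L_2/2})$. The diagonal of $\Lambda$ becomes $(1,L_2)$, and $2\|\bar x\|^2/\bar V$ becomes $4(1+2/L_2)/\langle p,v\rangle$. This is less than $R'$ for large $L_2$, so Theorem 3.3 applies.

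Starting from $S_{k\varepsilon}x_0$, the inner steps pass through the points $S_{k\varepsilon}x_i$ and end at $y=S_{(k+1)\varepsilon}w$. The $z$-component of $G_0$ is zero, so the exact update of $z$ leads to $S_{(k+1)\varepsilon}x_0$. $\square$

Theorem 3.1 follows from Theorem 3.2 and Lemmas 3.1–3.8 after the normalization $\gamma=1$ is undone.

**Remark 3.2.** Additional inner steps never worsen the asymptotic factor of a strongly convex quadratic $H$ with $f=g=0$. Let $\gamma=L_1=1$, let $P=\nabla^2_{yy}H$, and let $\Sigma$ be the Hessian of $\min_zH(\cdot,z)$. The iteration matrix is $I-M_m\Sigma$, where $M_m=\sum_{i<m}(I-P)^i$. Since $M_m\preceq M_{m+1}\preceq P^{-1}\preceq\Sigma^{-1}$, its spectral radius is nonincreasing in $m$.

**Remark 3.3.** For PALM with unequal parameters we obtain two-sided bounds only. Let $h=\max\{L_1/\gamma,L_2/\lambda\}<2$. Apply Lemma 3.3 in the variables $(\sqrt\gamma\,y,\sqrt\lambda\,z)$, and note that the examples for HPALM-I and HPALM-II are also PALM orbits. It follows that every limit point of $(1-\rho(\nu))/\nu$ as $\nu\downarrow0$ lies between $c\big(\frac2{2-h}\big)/\max\{\gamma,\lambda\}$ and $2/\max\{\gamma,\lambda\}$.

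## 4. Conclusion

For couplings that are convex and smooth on the whole space, and in the parameter ranges of Theorem 3.1, the little-o rates of [14] can be replaced by linear rates that are optimal to first order in $\nu$. These constants allow the schemes to be compared by their actual worst cases. When $L_1=L_2=L$, the product $LR$ equals $2$ for AM. For PALM it is about $1.74$ at $\gamma=L$ and about $2.40$ at $\gamma=4L/7$. For HPALM it approaches $4$ as $\gamma\downarrow L/2$. Half linearization, introduced to save work, thus also gives the best worst-case rate per iteration among the three in this setting.

We have not determined the constants in a prescribed dimension, for PALM with unequal parameters, or for several inner steps with a prescribed $L_2$.

## Appendix A.

**Proposition A.1.** *Let $\omega>0$, $\omega\ne1$, and $\iota>0$. In some finite dimension there are a skew-symmetric $\Omega$ and a unit vector $w$ such that $\hat\omega=\|\Omega w\|$ is positive, $|\hat\omega-\omega|\le\iota$, and $p^\circ=w+\Omega w/\hat\omega^2$ satisfies*

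$$B_{w,p^\circ}(t)\ge-\iota(1-e^{-t})^2\qquad(t\in\mathbb R).$$

*Proof.* Let $\xi$ be a positive random variable with density

$$\frac{2\omega^2(1+\omega^2)}{\pi(1+\xi^2)(\omega^4+\xi^2)}\qquad(\xi>0).$$

Partial fractions show that the density has mass one, that $\mathbb E\xi^2=\omega^2$, and that

$$K(t):=\mathbb E\cos\xi t=\frac{\omega^2e^{-|t|}-e^{-\omega^2|t|}}{\omega^2-1}.$$

In particular $K(t)+K'(t)/\omega^2=e^{-t}$ for $t\ge0$.

Fix $t\ge0$. The functions $P_t(\xi)=\xi(\xi t-\sin\xi t)$ and $Q_t(\xi)=\cos\xi t-1+\xi^2t^2/2$ are nonnegative and nondecreasing in $\xi\ge0$. Moreover,

$$K(t)+\frac{K'(t)}{\omega^2}=1-t-\frac{\omega^2t^2}2+\mathbb EQ_t(\xi)+\frac{\mathbb EP_t(\xi)}{\omega^2}.\tag{A.1}$$

It follows that $\mathbb EP_t(\xi)/\omega^2\le(1+\omega^2)t^2/2$.

Choose a random variable $\hat\xi$ with finitely many values and $0\le\hat\xi\le\xi$. By monotone convergence, $\hat\omega^2=\mathbb E\hat\xi^2$ can be made arbitrarily close to $\omega^2$. Identity (A.1) also holds for $\hat\xi$, $\hat\omega$ and $\hat K(t)=\mathbb E\cos\hat\xi t$. Subtracting the two identities gives, for all $t\ge0$,

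$$\hat K(t)+\frac{\hat K'(t)}{\hat\omega^2}-e^{-t}\le\frac{t^2}2\Big[\omega^2-\hat\omega^2+\Big(\frac{\omega^2}{\hat\omega^2}-1\Big)(1+\omega^2)\Big]\le\iota t^2,\tag{A.2}$$

once $\hat\omega$ is close enough to $\omega$. For $t\le0$ we have $\hat K(t)+\hat K'(t)/\hat\omega^2\le1+|t|\le e^{-t}$.

Let $\hat\xi$ take the values $\xi_j$ with probabilities $\mu_j$, and put

$$\Omega=\bigoplus_j\begin{pmatrix}0&-\xi_j\\\xi_j&0\end{pmatrix},\qquad w=\bigoplus_j\begin{pmatrix}\sqrt{\mu_j}\\0\end{pmatrix}.$$

Then $\|\Omega w\|=\hat\omega$, $\langle w,e^{-t\Omega}w\rangle=\hat K(t)$ and $\langle\Omega w,e^{-t\Omega}w\rangle=\hat K'(t)$. Since $V(w,p^\circ)=\langle p^\circ,w\rangle=1$,

$$B_{w,p^\circ}(t)=e^{-t}\Big(e^{-t}-\hat K(t)-\frac{\hat K'(t)}{\hat\omega^2}\Big).$$

This is nonnegative for $t\le0$. For $t\ge0$, use (A.2) and $t^2e^{-t}\le(1-e^{-t})^2$. $\square$

*Proof of Lemma 2.3.* The function $B_{w,p}$ is linear in $p$, and

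$$B_{w,w}(t)=\tfrac12\|S_tw-w\|^2\ge\tfrac12(1-e^{-t})^2.$$

With the data of Proposition A.1, the pair $(w,\alpha p^\circ+\alpha'w)$ is therefore admissible whenever $\alpha>0$ and $\alpha'>2\alpha\iota$.

Suppose $\kappa=1$, so that $c'>2$. Choose $\omega<1$ with $1+\omega^2>4/c'$, and take

$$p=v=\hat\omega^2p^\circ+(1-\hat\omega^2)w.$$

For small $\iota$ this pair is admissible, and $\langle p,v\rangle=1+\hat\omega^2>4/c'$.

Suppose $\kappa>1$. Choose $c''$ with $c(\kappa)<c''<\min\{c',2\}$, and put

$$\alpha=2/c''>1,\qquad\omega^2=\alpha\sqrt\kappa>1,\qquad p=\alpha p^\circ+4\alpha\iota w.$$

The pair $(w,p)$ is admissible. As $\iota\to0$,

$$\langle p,v\rangle\to2\alpha>4/c',\qquad\|v\|^2+\kappa\|p\|^2\to1+\omega^2+\kappa\alpha^2(1+\omega^{-2})=(1+\alpha\sqrt\kappa)^2.$$

Inequality (2.3) is the same as $(\kappa+1)\langle p,v\rangle>\|v\|^2+\kappa\|p\|^2$. It therefore holds for small $\iota$ provided $2\alpha(\kappa+1)>(1+\alpha\sqrt\kappa)^2$. After taking square roots and substituting $\alpha=2/c''$, this condition reads

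$$\big(\sqrt{\kappa+1}-\sqrt{c''}\big)^2<(\sqrt\kappa-1)^2.$$

It holds because $c(\kappa)<c''<\kappa+1$ and $\sqrt{\kappa+1}-\sqrt{c(\kappa)}=\sqrt\kappa-1$. $\square$

## REFERENCES

[1] A.Y. Aravkin, D. Drusvyatskiy, and T. van Leeuwen, *Efficient quadratic penalization through the partial minimization technique*, arXiv:1606.02395, 2016.

[2] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274, 2018. arXiv:1706.02235.

[3] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25(1), 185–209, 2015.

[4] J. Bolte, T.P. Nguyen, J. Peypouquet, and B.W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165, 471–507, 2017.

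[5] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146, 459–494, 2014.

[6] J.W. Both, *On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces*, arXiv:1911.00404, 2019.

[7] A. Daniilidis, O. Ley, and S. Sabourau, *Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions*, J. Math. Pures Appl., 94, 183–199, 2010.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[9] M. Hernanz, *The optimal rate constant of heavy-ball momentum on smooth strongly convex functions*, arXiv:2611.12310, 2026.

[10] Y. Kamri, F. Glineur, J.M. Hendrickx, and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, arXiv:2507.16675, 2025.

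[11] I. Necoara, Y. Nesterov, and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program., 175, 69–107, 2019.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, 2004.

[13] R. Shefi and M. Teboulle, *On the rate of convergence of the proximal alternating linearized minimization algorithm for convex problems*, EURO J. Comput. Optim., 4, 27–46, 2016.

[14] T. Sun and L. Cheng, *Little-o convergence rates for several alternating minimization methods*, Commun. Math. Sci., 15(1), 197–211, 2017.

[15] A.B. Taylor, J.M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161, 307–345, 2017.

[16] M. Teboulle and Y. Vaisbourd, *An elementary approach to tight worst case complexity analysis of gradient based methods*, Math. Program., 201, 63–96, 2023.

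[17] H. Zhang, *New analysis of linear convergence of gradient-type methods via unifying error bound conditions*, arXiv:1606.00269, 2016.
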